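# A dynamic multi-level algorithm for regularized trigonometric approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Levinson-Galerkin algorithm finds the least squares trigonometric polynomial of smallest degree that fits $r$ nonuniform samples to a given tolerance. It spends $O(r+N)$ operations on each degree $N$, and the samples must be fixed beforehand. We consider univariate samples whose positions, weights and values are fixed point numbers with $B$ binary places and modulus at most $2^B$. We show that changing the degree by one, and inserting, deleting or changing a sample, each take $B^{O(1)}$ bit operations, deterministically and in the worst case. For $B=O(\log r)$ this is polylogarithmic in $r$. In the same time one obtains the residual or a value of the polynomial, to the accuracy allowed by a relative perturbation $2^{-B}$ of the data. Nothing is assumed about gaps or condition numbers. Consequently the regularized degree can be followed up to a factor $1+\gamma$ at a cost of $B^{O(1)}/\gamma$ per change of the samples. Without this factor the cost is $\sqrt R\,B^{O(1)}$, if there are never more than $R$ samples. In both cases the tolerance has a slack of $2^{1-B}$. The polynomial is held implicitly, and the exponent of $B$ is large.

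## 1. Introduction

Measurements of a smooth periodic signal are seldom exact or equally spaced. Often they are not even available all at once: new ones arrive, old ones expire, and outliers are removed. Given values $s_x$ and weights $w_x>0$ on a set $X\subset[0,1)$ of $r$ points, a standard approximation is the solution $p^{(N)}$ of

$$
\min_{p\in\mathcal P_N}\ \sum_{x\in X}w_x\,|p(x)-s_x|^2, \tag{1.1}
$$

where $\mathcal P_N$ is the space of trigonometric polynomials of degree at most $N$. The degree acts as a regularization parameter.

Strohmer [14] takes the least degree $N_0$ for which the relative residual is below the noise level. His Levinson-Galerkin algorithm climbs through the levels $N=0,1,\dots$ at a cost of $O(r+N)$ arithmetic operations per level, hence $O(rN_0+N_0^2)$ in total. It works with the Toeplitz matrix of the normal equations, and he notes that large gaps in $X$ can make it unstable.

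Faster methods exist for one fixed problem (1.1). They include superfast Toeplitz solvers [1] and the hierarchical solver of Wilber, Epperly and Barnett [16], which is nearly linear in most cases and assumes full numerical rank. For changing samples, the established methods update or downdate a recurrence for orthogonal polynomials [13, 2, 15]. They rewrite this recurrence at every change, so the cost is at least linear in the degree. The bounds for general dynamic regression in [9] are also at least linear in the dimension.

The closest technique with a polylogarithmic update cost is that of Minden, Damle, Ho and Ying [12] for hierarchical factorizations of integral operators. It requires each change to be localized, so that matrix entries away from it stay the same. The matrix we use to overcome ill-conditioning does not have this property, since a step may rescale all its rows and columns.

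The aim of this paper is to make every step of the multi-level method cheap. For $B$-bit input we reduce the cost of a level from $O(r+N)$ arithmetic operations to $B^{O(1)}$ bit operations, and we allow the samples to change between levels at the same cost. To our knowledge, no bound sublinear in the degree has been published for these steps on arbitrary sampling sets.

Several of our tools are known:

- preconditioning by a square submatrix of large volume [3, 10, 7];
- the multipole method [8] and its use for Lagrange interpolation [6];
- the merging of small matrices along a tree, as in fast direct solvers [11, 12].

We add two facts. A bounded number of exchanges per step keeps a set of interpolation points well conditioned indefinitely (Proposition 3.2). The global effect of these exchanges can be absorbed by recomputing only $O(B^2)$ nodes of a tree (Lemmas 4.2 and 5.1).

Section 2 contains the main results. Section 3 deals with the choice of interpolation points, and Section 4 with the potential they generate. The algorithm is completed in Section 5, and Section 6 collects some remarks.

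We write $\operatorname{sn}\theta=\sin\pi\theta$, and $S+x$, $S-y$ for adding and removing an element. Matrix norms are spectral norms, and $\|f\|_w^2=\sum_{x\in X}w_x|f(x)|^2$. All constants in $O(\cdot)$ are absolute. Costs are bit operations on a random access machine.

## 2. Multi-level least squares approximation

Throughout, $X$ is a subset of the grid $\mathbb G=2^{-B}\mathbb Z\cap[0,1)$. The numbers $w_x>0$, $\operatorname{Re}s_x$ and $\operatorname{Im}s_x$ are multiples of $2^{-B}$ of modulus at most $2^B$. Enlarging $B$ only strengthens our statements, so we may assume that $B$ exceeds an absolute constant.

For $0\le N\le N_{\max}=\lfloor (r-1)/2\rfloor$ put

$$
\sigma=\|s\|_w,\qquad \rho_N=\|s-p^{(N)}\|_w,\qquad 
\Lambda_N(x)=\max\{|q(x)|:\ q\in\mathcal P_N,\ \|q\|_w\le1\}.
$$

The number $\Lambda_N(x)$ is the norm of the functional $s\mapsto p^{(N)}(x)$. Thus $2^{-B}\sigma\Lambda_N(x)$ is the largest change of $p^{(N)}(x)$ that a relative perturbation $2^{-B}$ of the data can cause.

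**Theorem 2.1.** *There is a deterministic algorithm that starts from one sample and $N=0$, and serves any sequence of the following requests that keeps $0\le N\le N_{\max}$:*

1. *insert a sample, delete a sample, or change its weight or value;*
2. *raise or lower $N$ by one;*
3. *return $\rho_N$ with error at most $2^{-B}\sigma$;*
4. *given $x\in\mathbb G$, return $p^{(N)}(x)$ as a floating point number with error at most $2^{-B}\sigma\Lambda_N(x)$.*

*Each request takes $B^{O(1)}$ bit operations in the worst case, and $rB^{O(1)}$ bits are stored.*

The proof occupies Section 2.2 and Sections 3–5.

### 2.1. The stopping criterion

Let $\varepsilon\in(0,1)$ be a multiple of $2^{-B}$. As in [14], let $N_0(\varepsilon)$ be the least $N$ with $\rho_N\le\varepsilon\sigma$. If there is none, which can happen only for even $r$, put $N_0(\varepsilon)=N_{\max}$. Write $\varepsilon'=\varepsilon+2^{1-B}$.

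**Theorem 2.2.** *Starting from one sample, one can report after each insertion, deletion or change of a sample a degree $N$ with any one of the following guarantees.*

*(a) $N_0(\varepsilon')\le N\le N_0(\varepsilon)$, at a cost of $(1+|N-N_{\rm old}|)\,B^{O(1)}$, where $N_{\rm old}$ is the previous answer.*

*(b) $N_0(\varepsilon')\le N\le(1+\gamma)N_0(\varepsilon)$, at a cost of $B^{O(1)}/\gamma$, for a given multiple $\gamma\in(0,1]$ of $2^{-B}$.*

*(c) $N_0(\varepsilon')\le N\le N_0(\varepsilon)$, at a cost of $\sqrt R\,B^{O(1)}$, if $R\le 2^B$ is a given bound on $r$.*

*These are worst-case bounds. In each case, requests 3 and 4 for the reported degree cost $B^{O(1)}$.*

*Proof.* Say that a level *passes* if it equals $N_{\max}$ or its computed residual is at most $(\varepsilon+2^{-B})\sigma$. Since $\rho_N$ is nonincreasing in $N$, a passing level is at least $N_0(\varepsilon')$, and a failing level is less than $N_0(\varepsilon)$. A change of the samples alters $N_{\max}$ by at most one. When necessary, we lower a level just before a deletion.

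(a) If the current level fails, move up to the first level that passes. Otherwise move down as long as the next lower level passes.

(b) Let $n_0=0$ and $n_{k+1}=\lfloor(1+\gamma)(n_k+1)\rfloor$. After $O(B/\gamma)$ terms this sequence exceeds $2^B$. Run one copy of the algorithm at each level $\min(n_k,N_{\max})$, and report the first copy that passes. If its index $k$ is positive, then $n_{k-1}+1\le N_0(\varepsilon)$, so $n_k\le(1+\gamma)N_0(\varepsilon)$.

(c) Use $O(\sqrt R)$ copies with $n_k=k\lceil\sqrt R\rceil$. Lower the first passing copy as in (a), keeping it above the level of its failing predecessor. This takes at most $\lceil\sqrt R\rceil$ steps, which are undone before the next change. ∎

As a by-product, one run on fixed data, which is the task treated in [14], costs $rB^{O(1)}$ bit operations.

### 2.2. A linear system with bounded inverse

Choose $S\subset X$ and put $T=X\setminus S$. For $x\in\mathbb G$ define

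$$
F(x)=\prod_{t\in S,\ t\ne x}\operatorname{sn}(x-t),\qquad u(x)=\ln|F(x)| .
$$

If $|S|=2N+1$, the Lagrange basis of $\mathcal P_N$ at $S$ satisfies

$$
\ell_y(x)=\frac{F(x)}{F(y)\operatorname{sn}(x-y)}\qquad(y\in S,\ x\in\mathbb G\setminus S).
$$

Ordering the indices as $S,T$, we set

$$
C_{xy}=\sqrt{w_x/w_y}\;\ell_y(x)\quad(x\in T,\ y\in S),\qquad 
A=\begin{bmatrix}\mathrm{Id}&-C^*\\ C&\mathrm{Id}\end{bmatrix}.
$$

Let $b=(\sqrt{w_x}\,s_x)_{x\in X}$, and write $b=b_S+b_T$ with parts supported on $S$ and $T$.

**Lemma 2.3.** *Every principal submatrix of $A$ has an inverse of norm at most $1$. The vector $v=A^{-1}b$ has entries $\sqrt{w_y}\,p^{(N)}(y)$ on $S$ and $\sqrt{w_x}\,(s_x-p^{(N)}(x))$ on $T$. Moreover,*

$$
\rho_N^2=\|b_S\|^2+(b_T-b_S)^*A^{-1}b. \tag{2.1}
$$

*Proof.* Each principal submatrix is the identity plus a skew-hermitian matrix, which gives the first claim. In the Lagrange basis, (1.1) asks for the minimum of $\|v_S-b_S\|^2+\|Cv_S-b_T\|^2$. With $v_T=b_T-Cv_S$, its normal equations are $v_S-C^*v_T=b_S$. Together these two equations say $Av=b$. The residual $(b_S-v_S,\,v_T)$ is orthogonal to the fitted vector, so its squared norm equals its inner product with $b$. This is (2.1). ∎

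## 3. Interpolation points as preconditioner

Distinct grid points satisfy $2^{-B}\le|\operatorname{sn}(x-y)|\le1$. Hence $|\ell_y(x)|\le2^Be^g$ for $x\in T$ and $y\in S$, where

$$
g=\max\Big(0,\ \max_T u-\min_S u\Big),
$$

with $g=0$ if $T$ is empty. Our task is to keep $g$ small.

Let $V(S)$ be the product of $|\operatorname{sn}(t-t')|$ over all unordered pairs in $S$. For $x\notin S$ and $y\in S$,

$$
\frac{V(S+x)}{V(S)}=e^{u(x)},\qquad 
\frac{V(S-y)}{V(S)}=e^{-u(y)},\qquad 
\frac{V(S-y+x)}{V(S)}=\frac{e^{u(x)-u(y)}}{|\operatorname{sn}(x-y)|}. \tag{3.1}
$$

The following inequalities are approximate versions of the exchange axiom for valuated matroids [5].

**Lemma 3.1.** *Let $S,S'\subset\mathbb G$.*

*(i) If $|S|=|S'|+1$, then some $y\in S\setminus S'$ satisfies*
$$V(S)V(S')\le2^B\,V(S-y)V(S'+y).$$

*(ii) If $|S|=|S'|$ and $x\in S'\setminus S$, then some $y\in S\setminus S'$ satisfies*
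$$V(S)V(S')\le2^B\,V(S-y+x)V(S'-x+y).$$

*Proof.* Put $z_t=e^{2\pi it}$, so that $|z_t-z_{t'}|=2|\operatorname{sn}(t-t')|$. For (i), write down the Lagrange formula for $\prod_{t\in S'}(z-z_t)$ at the nodes $z_y$, $y\in S$, and compare leading coefficients. For (ii), write it down for $\prod_{t\in S'-x}(z-z_t)$, evaluate at $z_x$, and divide by the left side.

In both cases $1$ is expressed as a sum over $y\in S$, and the terms with $y\in S'$ vanish. The other terms have moduli

$$
\frac{V(S-y)V(S'+y)}{V(S)V(S')}\qquad\text{and}\qquad\frac{V(S-y+x)V(S'-x+y)}{V(S)V(S')},
$$

respectively. There are at most $2^B$ terms. ∎

Put $E=3B^2$. Section 4 will provide, at every moment, the values of $u$ with error at most $1/2$. It will also provide points $x^+\in T$ (if $T\neq\emptyset$) and $x^-\in S$ with

$$
u(x^+)\ge\max_Tu-E,\qquad u(x^-)\le\min_Su+E. \tag{3.2}
$$

To *try* a point $x\in T$ means to replace $S$ by $S-x^-+x$ if the computed value of $u(x)$ exceeds that of $u(x^-)$. By (3.1), the resulting set $S_1$ satisfies, whether or not the exchange is made,

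$$
\ln V(S_1)-\ln V(S)\ \ge\ \max\Big(0,\ u(x)-\min_Su\Big)-E-1. \tag{3.3}
$$

**Algorithm 1 (one round).** Initially $S=X$ is a single point. A request of type 1 or 2 is served as follows.

1. If $T\ne\emptyset$, try $x^+$.
2. Carry out the request.
   - To insert $x$, put it into $T$ and try it.
   - To delete $y$, first replace $S$ by $S-y+x^+$ if $y\in S$. Then discard $y$.
   - To raise $N$, perform $S\leftarrow S+x^+$ twice.
   - To lower $N$, perform $S\leftarrow S-x^-$ twice.
   - A change of weight or value leaves $S$ as it is.

The condition $0\le N\le N_{\max}$ ensures that the required points exist. Every round ends with $|S|=2N+1$.

**Proposition 3.2.** *At the end of every round, $g=O(B^3)$.*

*Proof.* For $\theta\ge0$ define

$$
D_\theta=\max\big\{\ln V(S')-\ln V(S)-\theta\,|S'\setminus S|\ :\ S'\subset X,\ |S'|=|S|\big\}\ \ge0 .
$$

We establish three properties of this quantity.

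*(a) $D_\theta=0$ if $\theta\ge g+2B$.* If $x\in S'\setminus S$, then Lemma 3.1(ii) and (3.1) give $V(S')\le e^{g+2B}V(S'-x+y)$ for some $y\in S\setminus S'$. Apply induction on $|S'\setminus S|$.

*(b) Step 1 increases $D_\theta$ by at most $\theta-g+2E+1$.* By (3.2) and (3.3), $\ln V(S)$ grows by at least $g-2E-1$. Each $|S'\setminus S|$ drops by at most one.

*(c) Step 2 increases $D_\theta$ by $O(B^2)$, uniformly in $\theta$.* Consider one move from $(X,S)$ to $(X_1,S_1)$, and a set $S'\subset X_1$ with $|S'|=|S_1|$. It suffices to find $S''\subset X$ with $|S''|=|S|$ such that

$$
|S''\setminus S|\le|S'\setminus S_1|,\qquad \frac{V(S')}{V(S_1)}\le e^{O(B^2)}\,\frac{V(S'')}{V(S)} .
$$

- If $S_1=S+x^+$, apply Lemma 3.1(i) to the pair $S',S$. It gives $x\in S'\setminus S$, and $V(S+x)\le e^EV(S_1)$. Take $S''=S'-x$.
- If $S_1=S-x^-$, Lemma 3.1(i) gives $y\in S\setminus S'$, and $V(S-y)\le e^EV(S_1)$. Take $S''=S'+y$.
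- If $x$ is inserted, then (3.1) and (3.3) show that $V(S)$ and all $V(S-y+x)$ are at most $e^{E+B+1}V(S_1)$. For $x\notin S'$ take $S''=S'$. For $x\in S'$ take $S''=S'-x+y$, with $y$ from Lemma 3.1(ii).
- If $y\in S$ is deleted, apply Lemma 3.1(ii) with the two sets interchanged. It gives $x\in S'\setminus S$, and $V(S-y+x)\le2^Be^EV(S_1)$. Take $S''=S'-x+y$.
- If a point of $T$ is deleted, take $S''=S'$.

The cardinality condition holds in each case, which proves (c).

Let $g_t$ and $D_\theta(t)$ refer to the end of round $t$, with $g_0=0$. By (b) and (c) there is $H=O(B^2)$ such that

$$
D_\theta(t+1)\le D_\theta(t)+\theta-g_t+H .
$$

After the last round we may imagine one more, consisting of Step 1 only. Fix $t$, and for $1\le k\le t+1$ let $a_k$ be the mean of $g_{t-k+1},\dots,g_t$. Summing the last inequality and using $D_\theta(t+1)\ge0$, we get

$$
a_k\le\theta+H+D_\theta(t-k+1)/k. \tag{3.4}
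$$

Take $\theta=g_{t-k+1}+2B$. Then (a) gives $g_{t-k+1}\ge a_k-H'$, where $H'=H+2B$. For $k\ge2$ we have $ka_k=(k-1)a_{k-1}+g_{t-k+1}$, and hence $a_{k-1}\le a_k+H'/(k-1)$. Therefore

$$
g_t=a_1\le a_k+H'(1+\ln k).
$$

If $t<2^{3B}$, choose $k=t+1$. Then $a_k\le g_0+H'=H'$. Otherwise choose $k=2^{3B}$ and use (3.4) with $\theta=0$. Since always $D_0\le B2^{2B}\le k$, this gives $a_k\le H+1$. In both cases $g_t=O(BH')$. ∎

**Remark.** The harmonic sum enters here in the same way as in the combinatorial game of Dietz and Sleator [4].

## 4. Keeping track of the potential

A *cell* of level $\ell\le B$ is an interval $I=[k2^{-\ell},(k+1)2^{-\ell})\subset[0,1)$. Cells of level $B$ are *leaves*. A cell is *occupied* if it meets $X$, and only occupied cells are stored. We write $\hat I$ for the convex hull of $I\cap\mathbb G$, and $I^*$ for the union of $I$ and its two neighbors of the same level. Neighbors and distances are taken modulo $1$. The working precision is

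$$
L=B^5 .
$$

### 4.1. Evaluation

**Lemma 4.1.** *Suppose that $\hat J$ and $\hat J'$ have distance $d\ge2^{-B}$ and lengths at most $d$. Then $1/\operatorname{sn}(x-y)$ and $\ln|\operatorname{sn}(x-y)|$ can be approximated on $\hat J\times\hat J'$, with error $2^{-L}$, by polynomials of degree $O(L)$ that are computable at cost $B^{O(1)}$. The same holds for $(x-y)/\operatorname{sn}(x-y)$ on $|x-y|\le1/4$.*

*Proof.* The difference $x-y$ ranges over an interval of half-length $h\le d$, whose midpoint has distance $d+h$ from $\mathbb Z$. On the disc of radius $\frac34(d+h)$ about this midpoint, the first two functions extend analytically and are bounded by $2^{O(B)}$. Their Taylor series therefore converge on the interval with ratio $2/3$. The third function is analytic for $|x-y|<1$. The Taylor coefficients are obtained by power series arithmetic with $B^{O(1)}$ bits. ∎

Each occupied cell $I$ stores the exact power sums $\sum_{t\in S\cap I}t^k$ for $0\le k\le O(L)$. Define the far field of any cell $I$ by

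$$
\varphi_I(x)=\sum_{t\in S\setminus I^*}\ln|\operatorname{sn}(x-t)|,\qquad x\in\hat I .
$$

Let $I_k$ be the cell of level $k$ containing $I$. The complement of $I^*$ is the disjoint union of the sets $I_{k-1}^*\setminus I_k^*$. Each of these consists of at most three cells of level $k$, at distance at least $2^{-k}$ from $I$. So Lemma 4.1 and the power sums yield, at cost $B^{O(1)}$, a polynomial $\Phi_I$ of degree $O(L)$ with

$$
|\Phi_I-\varphi_I|\le2^{B-L}\quad\text{on }\hat I. \tag{4.1}
$$

Taking a leaf and adding at most two terms, we obtain $u(x)$ for any $x\in\mathbb G$ with error at most $2^{B+1-L}$. The sign of $F(x)$ is determined by the parity of $\#\{t\in S:t>x\}$, which the power sums with $k=0$ provide.

### 4.2. A schedule for recomputation

An *event at $t$* is a single change of $X$, $S$, $w$ or $s$ at the point $t$. A round consists of a bounded number of events. Each occupied cell $J$ carries a counter $c_J$ modulo $2^B$, set to zero when $J$ becomes occupied.

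After an event at $t$, do the following for every occupied $J$ with $t\in J^*$. Increase $c_J$ by one. Then, for each $m\ge0$ not exceeding the height of $J$, number the $2^m$ cells lying $m$ levels below $J$ from left to right, starting at $0$. Declare the one with number $c_J\bmod2^m$ to be *due*, if it is occupied.

An event makes $O(B^2)$ cells due. The case $m=0$ shows that these include every occupied $J$ with $t\in J^*$.

**Lemma 4.2.** *Suppose that, during some period, $I$ is occupied and never due. Then no event occurs in $I^*$. The total change $\delta$ of $\varphi_I$ has oscillation at most $2B$ on $\hat I$, and on $I\cap\mathbb G$ the function $F$ is multiplied by $\pm e^{\delta}$, with a constant sign.*

*Proof.* The first claim was just noted. The last follows from it, since $\operatorname{sn}(x-t)$ has no zero on $\hat I$ when $t\notin I^*$.

Let $J_m$ be the ancestor $m$ levels above $I$. Assign an event at $t$ to the least $m\ge1$ with $t\in J_m^*$. Then $t$ has distance at least $2^{m-1}|I|$ from $I$. Since $|\pi\cot\pi\theta|\le1/\operatorname{dist}(\theta,\mathbb Z)$, the event changes $\varphi_I$ by a function of oscillation at most $2^{1-m}$. Fewer than $2^m$ events occur in $J_m^*$, for otherwise $I$ would have been due. Summing over $m$ gives the bound $2B$. ∎

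Each occupied cell stores points $x_I^+\in T\cap I$ and $x_I^-\in S\cap I$, whenever these sets are nonempty. After each event we process the due cells from the leaves upward. A leaf uses its own point. Any other cell takes, among the points $x_J^+$ of its children, one with largest computed $u$. Among their points $x_J^-$ it takes one with smallest computed $u$.

The comparison loses at most $1$. By Lemma 4.2, at most $2B$ more is lost before the cell is due again. Induction on the height gives, at all times,

$$
u(x_I^+)\ge\max_{T\cap I}u-E,\qquad u(x_I^-)\le\min_{S\cap I}u+E, \tag{4.2}
$$

because $B(2B+1)\le E$. At the root this is (3.2). Thus Algorithm 1 costs $B^{O(1)}$ per round.

## 5. A dynamic algorithm for trigonometric approximation

We call a quantity *moderate* if its norm is at most $2^{O(B^3)}$, and *negligible* if its norm is at most $2^{O(B^3)-L}$.

### 5.1. The summary of a cell

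Divide a cell $I$ into *pieces* as follows. A leaf is its own only piece. Otherwise bisect $I$, and keep bisecting each part that shares an endpoint with $I$ until that part is a leaf. This gives at most $2B$ pieces, with two properties:

- Each piece of a child of $I$ lies in a piece of $I$.
- The hull of a piece has distance at least $2^{-B}$, and at least its own length, from every grid point outside $I$.

For $I$ of level $\ell$, let $\mathcal B_I$ consist of the functions that vanish on all pieces but one, and on that piece equal a Chebyshev polynomial of degree at most $\ell L^3$ scaled to its hull. On a leaf piece we take only the constant $1$. Recall that if a polynomial in one or two variables is bounded by $\mu$ on an interval or rectangle, then its Chebyshev coefficients there are at most $4\mu$ in modulus.

At the end of a round, define vectors indexed by $X\cap I$:

$$
\alpha_I(x)=\sqrt{w_x}\,\frac{F(x)}{F(x_I^+)}\quad(x\in T),\qquad 
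\beta_I(y)=\frac{F(x_I^-)}{\sqrt{w_y}\,F(y)}\quad(y\in S),
$$

with all other entries zero. Let $W_I$ be the matrix whose columns are the entrywise products $\alpha_Ih$ and $\beta_Ih$ for $h\in\mathcal B_I$, together with the restrictions of $b_S$ and $b_T$. It has $B^{O(1)}$ columns and is moderate by (4.2).

Let $A_I$ be the principal submatrix of $A$ on $X\cap I$. The *summary* of $I$ is the small matrix

$$
\Sigma_I=W_I^*A_I^{-1}W_I .
$$

The *record* of $I$ consists of an approximation to $\Sigma_I$ and of the polynomial $\Phi_I$, both taken at the same time.

**Algorithm 2.** Compute the records for the initial sample. Thereafter serve each request of type 1 or 2 by Algorithm 1, processing its events as in Section 4. At the end of the round, recompute the records of all occupied cells that became due during it, from the leaves upward.

For a leaf, $\Sigma_I=W_I^*W_I$ is computed directly. For other cells we must work with the records of the children, which may describe a set $S$ of long ago. The next lemma shows that this is enough.

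**Lemma 5.1.** *Consider the end of a round. Suppose that no occupied child of $I$ has been due since its record was computed. Suppose also that each of these records approximates the summary of that time with error at most $\eta\le2^{-L/2}$. Then the present $\Sigma_I$ can be computed with error $2^{O(B^3)}(\eta+2^{-L})$ at cost $B^{O(1)}$.*

*Proof.* Let $J,J'$ range over the occupied children. A superscript $\circ$ refers to the time of the child's record. Since then, the samples in $J$, the set $S\cap J^*$ and the points $x_J^\pm$ have not changed.

*Step 1: the change of the far field.* Let $\psi_J$ be the constant multiple of $\exp(\varphi_J-\varphi_J^\circ)$ that equals $1$ at the left endpoint of $J$. By Lemma 4.2, $e^{-2B}\le\psi_J\le e^{2B}$ on $\hat J$, and $F$ is a constant multiple of $\psi_JF^\circ$ on $J\cap\mathbb G$.

By (4.1), the polynomial $\Phi_J-\Phi_J^\circ$ determines $\ln\psi_J$ with negligible error. Taking $O(L)$ terms of the exponential series, we obtain polynomials of degree $O(L^2)$ that approximate $\psi_J$ and $1/\psi_J$ on $\hat J$ with negligible error.

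Put $\mu_J=F(x_J^+)/\psi_J(x_J^+)$ and $\nu_J=F(x_J^-)/\psi_J(x_J^-)$, whenever these points exist. For $x\in T\cap J$ and $y\in S\cap J$,

$$
\sqrt{w_x}\,F(x)=\mu_J\,\psi_J(x)\,\alpha_J^\circ(x),\qquad 
\frac1{\sqrt{w_y}\,F(y)}=\frac{\beta_J^\circ(y)}{\nu_J\,\psi_J(y)}. \tag{5.1}
$$

The ratios $\mu_J/F(x_I^+)$ and $F(x_I^-)/\nu_J$ are moderate by (4.2). The ratios $\mu_J/\nu_{J'}$ are moderate by Proposition 3.2. By Section 4.1, all of them can be computed with negligible error.

Let $W$, $A^\circ$ and $\Sigma^\circ$ be the block diagonal matrices formed from the $W_J^\circ$, $A_J^\circ$ and $\Sigma_J^\circ$. Then $\Sigma^\circ=W^*(A^\circ)^{-1}W$.

*Step 2: the matrix $W_I$.* On $J$, equation (5.1) gives

$$
\alpha_I=\frac{\mu_J}{F(x_I^+)}\,\psi_J\,\alpha_J^\circ,\qquad 
\beta_I=\frac{F(x_I^-)}{\nu_J}\,\psi_J^{-1}\,\beta_J^\circ .
$$

Replace $\psi_J^{\pm1}$ by their approximations. Multiplying $h\in\mathcal B_I$ by one of these raises the degree by $O(L^2)\le L^3$, so the product lies in the span of $\mathcal B_J$. The two data columns of $W_I$ are sums of columns of $W$. Expanding in Chebyshev polynomials, we compute a moderate matrix $Z$ with

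$$
W_I=WZ+\text{negligible}. \tag{5.2}
$$

*Step 3: the matrix $A_I$.* Let $\chi=1$ if $J=J'$, and $\chi=0$ otherwise. For $x\in T\cap J$ and $y\in S\cap J'$, equation (5.1) gives

$$
C_{xy}-\chi\,C^\circ_{xy}=\frac{\mu_J}{\nu_{J'}}\,\alpha_J^\circ(x)\,k(x,y)\,\beta_{J'}^\circ(y),\qquad 
k(x,y)=\frac{\psi_J(x)/\psi_{J'}(y)-\chi}{\operatorname{sn}(x-y)} .
$$

On each pair of pieces we approximate $k$, at distinct grid points and with negligible error, by a polynomial of degree $O(L^2)$ that is moderate on the product of the hulls.

For $J\ne J'$ this is done by Step 1 and Lemma 4.1, which applies to every pair of pieces.

Now let $J=J'$. If $J$ has level $1$, then $J^*$ is the whole circle, so $\psi_J=1$ and $k=0$. If $J$ is a leaf, there is no pair $x,y$. In the remaining cases $|x-y|\le1/4$, and we write

$$
k(x,y)=\frac{\psi_J(x)-\psi_J(y)}{x-y}\cdot\frac1{\psi_J(y)}\cdot\frac{x-y}{\operatorname{sn}(x-y)} .
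$$

In the first factor replace $\psi_J$ by its polynomial approximation. The quotient is then a polynomial. Its error is negligible because $|x-y|\ge2^{-B}$, and Markov's inequality bounds it by $2^{O(B)}$ on $\hat J\times\hat J$. The other two factors are covered by Step 1 and Lemma 4.1.

The Chebyshev coefficients, multiplied by $\mu_J/\nu_{J'}$, form a moderate matrix $M_0$. With the skew-hermitian matrix $M=M_0-M_0^*$ we obtain

$$
A_I=A'+\text{negligible},\qquad A'=A^\circ+WMW^*. \tag{5.3}
$$

The polynomial manipulations in Steps 1–3 are done in exact rational arithmetic with $B^{O(1)}$ bits. The entries of $Z$ and $M_0$ are then rounded to multiples of $2^{-L}$.

*Step 4: inversion.* Both $A_I$ and $A'$ are the identity plus a skew-hermitian matrix, so their inverses have norm at most $1$. Put $\Sigma'=W^*(A')^{-1}W$. By (5.2) and (5.3), $\Sigma_I-Z^*\Sigma'Z$ is negligible.

The resolvent identity gives $\Sigma'=\Sigma^\circ-\Sigma^\circ M\Sigma'$. It follows that

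$$
(\mathrm{Id}+\Sigma^\circ M)(\mathrm{Id}-\Sigma'M)=\mathrm{Id}.
$$

Hence $\mathrm{Id}+\Sigma^\circ M$ has a moderate inverse, and

$$
\Sigma_I=Z^*(\mathrm{Id}+\Sigma^\circ M)^{-1}\Sigma^\circ Z+\text{negligible}. \tag{5.4}
$$

All factors here are moderate, and $\eta\le2^{-L/2}$. So replacing $\Sigma^\circ$ by its stored approximation preserves invertibility and changes the product by at most $2^{O(B^3)}\eta$. The matrices in (5.4) have order $B^{O(1)}$ and entries of $B^{O(1)}$ bits. We evaluate the product exactly and round to multiples of $2^{-L}$. ∎

### 5.2. Proof of Theorem 2.1

*Requests 1 and 2.* A round makes $O(B^2)$ cells due, and each is processed at cost $B^{O(1)}$. At most $r(B+1)$ cells are stored.

Algorithm 2 works upward, so no child has been due since its latest record when Lemma 5.1 is applied. By induction, every record of a cell of height $k$ has error at most $2^{c(k+1)B^3-L}$, with an absolute constant $c$. For large $B$ this is at most $2^{-L/2}$. The bound does not depend on the number of rounds.

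*Request 3.* We maintain $\sigma^2$ and $\|b_S\|^2$ exactly. If $\sigma=0$, all answers are zero. Otherwise $\sigma\ge2^{-3B/2}$. The root is due in every round, so its record is current. By (2.1), four of its entries give $\rho_N^2$ with error $O(2^{-L/2})$. This gives $\rho_N$ with error at most $2^{-B}\sigma$.

*Request 4.* We define a vector $f$ indexed by $X$. If $x\in X$, let $f$ be the unit vector at $x$. If $x\notin X$, let $f$ vanish on $T$ and put

$$
f_y=\frac{F(x^-)}{\sqrt{w_y}\,F(y)\operatorname{sn}(x-y)}\qquad(y\in S).
$$

In both cases $f$ is moderate.

For the occupied cells $I$ containing $x$, append the restriction of $f$ to $W_I$. Compute temporary records for the enlarged summaries, from the bottom up. In the proof of Lemma 5.1 only (5.2) needs a further check. On a child containing $x$, the new column is already present. On a child $J$ not containing $x$, it is either zero or, by (5.1), equal to

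$$
\frac{F(x^-)}{\nu_J}\cdot\frac{\beta_J^\circ(y)}{\psi_J(y)\operatorname{sn}(x-y)} .
$$

The first factor is moderate by (3.2), and Lemma 4.1 applies to $x$ and each piece of $J$. So (5.2) continues to hold. At the root we obtain $f^*A^{-1}b$ with error $O(2^{-L/2})$, at total cost $B^{O(1)}$.

If $x\in X$, Lemma 2.3 now gives $p^{(N)}(x)$ with error $2^{O(B)-L/2}$. This suffices, since the constant polynomial shows that $\Lambda_N(x)\ge2^{-B}$.

If $x\notin X$, Lemma 2.3 and the Lagrange formula give

$$
p^{(N)}(x)=\frac{F(x)}{F(x^-)}\,f^*A^{-1}b .
$$

Section 4.1 supplies the first factor in floating point form, with relative error $2^{O(B)-L}$ and an exponent of $O(B)$ bits. By Proposition 3.2,

$$
\left|\frac{F(x)}{F(x^-)}\right|\le|\ell_{x^-}(x)|\le\|\ell_{x^-}\|_w\,\Lambda_N(x)\le2^{O(B^3)}\Lambda_N(x).
$$

The second factor is moderate. The total error is therefore at most $2^{O(B^3)-L/2}\Lambda_N(x)\le2^{-B}\sigma\Lambda_N(x)$. ∎

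## 6. Miscellaneous remarks

Theorem 2.1 covers problems whose Toeplitz matrix $G_N$ is exponentially ill-conditioned. Suppose that all sampling points lie within $1/6$ of $0$ modulo $1$. Then $(2\sin\pi x)^{2N}$ is bounded by $1$ on $X$, while its coefficient vector has squared norm $\binom{4N}{2N}$. Hence $\operatorname{cond}(G_N)\ge16^N/(4N+1)$. Our working precision does not reflect this growth.

Unlike [14], the algorithm does not store Fourier coefficients. They can be recovered at cost $(N+1)B^{O(1)}$ by evaluating $p^{(N)}$ at $m$ equally spaced points and applying an FFT, where $m$ is the least power of two with $m\ge2N+1$. The mean of $\Lambda_N^2$ over these points is $\operatorname{tr}G_N^{-1}$. So the coefficient vector is obtained with error $O\big(2^{-B}\sigma(\operatorname{tr}G_N^{-1})^{1/2}\big)$.

We have made no attempt to optimize the exponent of $B$, and we make no claim about practical running times. The method is univariate. We also do not claim that the factor $\sqrt R$ in Theorem 2.2(c) is optimal.
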